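# Distributed Restarting without the Spectral Gap: An Asymptotically Sharp Exponent for the Admissible Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the tuning conditions of the distributed restarting dynamics of Ochoa, Poveda, Uribe and Quijano can be relaxed for smooth strongly convex costs, where each restart moves the position to the momentum state. The known result bounds a normalized gain $A$ by $1/2$. It also requires the ratio $\rho$ of final to initial timer value to exceed a bound that depends on the spectral gap of the graph. We remove the second condition: $A^2<15/16$ suffices for every $\rho>1$. We then determine how fast $A$ may grow with $\rho$ if stability is to hold on all connected graphs and in all dimensions. For costs with condition number $\kappa$, the critical exponent, as $\rho\to\infty$ and then $\kappa\to\infty$, is $(\pi^2+o(1))/\log^2\kappa$. Beyond it, we construct exponentially divergent solutions on large rings with high-dimensional costs. In contrast, the exponent $3/2$ is admissible for quadratic costs, and $2/3$ is admissible on any fixed graph.

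## I. Introduction

We consider $n\ge2$ nodes that communicate over a connected undirected graph $\mathcal G$ with Laplacian $\mathcal L$ in order to solve

$$\min_{z_1,\dots,z_n\in\mathbb R^p}\ \sum_{i=1}^n f_i(z_i)\quad\text{s.t.}\quad z_1=\dots=z_n. \tag{1}$$

Each $f_i$ is $\bar\mu$-strongly convex with an $\bar L$-Lipschitz gradient, and $\kappa:=\bar L/\bar\mu$.

The Hybrid Accelerated Restarting Distributed Dynamics (HARDD) of [1] apply Nesterov's ODE [2] to the dual of (1), and restart it with local timers. The stability theorem in [1] has three tuning conditions. The first limits the gain in terms of the largest Laplacian eigenvalue, which is at most twice the maximum degree. The second asks for a restarting period that is long in terms of the spectral gap, a global property of the network. The third synchronizes the timers.

Restarting schemes usually discard the momentum [3], [4]. For smooth costs, HARDD instead resets the position to the momentum state, which can increase the cost. The closest discrete-time result that we know is due to Fercoq and Qu [5]. They prove linear convergence for every period when the restart point is a strict convex combination of the two sequences. Distributed restarting has been extended to concurrent learning [6] and to games [7], and instability of Nesterov's ODE under non-conservative fields was established in [8]. We know of no earlier necessary condition on the gain of HARDD.

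Our main contribution is to find, asymptotically, *the largest rate at which the gain may grow with the restarting period when the spectral gap is unknown*. The rate is a power whose exponent behaves as $\pi^2/\log^2\kappa$ for large $\kappa$, with the worst case taken over all graphs and dimensions. The obstruction is an inverse cascade, to borrow a term from turbulence. On a large ring, non-quadratic costs can pass the error to ever slower Laplacian modes with almost no loss, and return it to the fastest mode just before the restart.

Our energy functions belong to the family used in [2], [9]. Counterexamples built by interpolating a prescribed orbit [10] appear in [11], and mixtures of frequencies are used in [12], [13] to keep such an orbit from returning near itself. The new ingredients are the cascade, its realization on a ring, and the matching mode-by-mode estimate.

Section II recalls the interpolation theorem. Section III describes the algorithm and states the results, and Section IV treats two reference cases. Section V contains the analysis, and Section VI concludes.

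*Notation:* $\mathcal F(\mu,L)$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Convex conjugation $f\mapsto f^*$ maps $\mathcal F(\mu,L)$ onto $\mathcal F(1/L,1/\mu)$. We write $\mathbf L:=\mathcal L\otimes I_p$, and $\lambda_{\max},\lambda_{\min}^+$ for the largest and the smallest positive eigenvalue of $\mathcal L$. Logarithms are natural. The positive constants $c,C$ may change from line to line.

## II. Preliminaries

We use hybrid systems and uniform global asymptotic stability (UGAS) as defined in [14].

A *jet* is a triple $J=(u,z,V)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. For $\kappa>1$ let

$$I(J,\tilde J):=V-\tilde V-\langle\tilde z,u-\tilde u\rangle-Q(u-\tilde u,z-\tilde z),\qquad Q(u,z):=\frac{|u|^2}{2\kappa}+\frac{|z-u/\kappa|^2}{2(1-1/\kappa)}.$$

**Lemma 2.1** ([10, Thm. 4]). Suppose that a family of jets contains the zero jet, and that $I(J,\tilde J)\ge0$ for all ordered pairs in it. Then some $\Psi\in\mathcal F(1/\kappa,1)$ satisfies $\Psi(u)=V$ and $\nabla\Psi(u)=z$ for every jet of the family. □

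The statement in [10] concerns finite families. The general case follows because, by the Arzelà–Ascoli theorem, the functions in $\mathcal F(1/\kappa,1)$ that match the zero jet form a compact set for locally uniform $\mathcal C^1$ convergence.

The form $I$ is additive over orthogonal components. For $\kappa\ge2$, expanding $Q$ also gives

$$I(J,\tilde J)\ge I(J,0)+I(0,\tilde J)-C\big(|\langle u,\tilde u\rangle|+|\langle u,\tilde z\rangle|+|\langle z,\tilde u\rangle|+|\langle z,\tilde z\rangle|\big). \tag{2}$$

## III. Distributed Restarting without the Spectral Gap

### A. Hybrid Dynamics

The dual cost is $\phi(\mathbf x):=\sum_if_i^*((\mathbf{Lx})_i)$. It has a unique minimizer $\mathbf x^*$ in $\ker(\mathbf L)^\perp$. Node $i$ holds the primal estimate $z_i=\nabla f_i^*((\mathbf{Lx})_i)$. The flows of HARDD are

$$\dot x_i=\frac2{\tau_i}(y_i-x_i),\qquad\dot y_i=-2\gamma\sum_j\mathcal L_{ij}\tau_jz_j,\qquad\dot\tau_i=\frac12,$$

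with $\mathbf y\in\ker(\mathbf L)^\perp$ and $\tau_i\in[T_r,T_r+\Delta T]$.

We consider the jumps prescribed for smooth costs ($q=1$ in [1]). When $\tau_i=T_r+\Delta T$, node $i$ sets $x_i^+=y_i$ and $\tau_i^+=T_r$. Each neighbor $j$ moves its timer to $T_r$ if $\tau_j<r_j$, to $T_r+\Delta T$ if $\tau_j>r_j$, and to either value if $\tau_j=r_j$. Simultaneous resets are processed one at a time. The target set is

$$\mathcal A:=\{(\mathbf x^*,\mathbf x^*)\}\times\mathcal A_\tau,\qquad\mathcal A_\tau:=[T_r,T_r+\Delta T]\,\mathbf 1_n\cup\{T_r,T_r+\Delta T\}^n.$$

Define the *normalized gain* and the *timer ratio* by

$$A:=T_r\lambda_{\max}\sqrt{\gamma/\bar\mu},\qquad\rho:=1+\Delta T/T_r.$$

By [1, Thm. 3.2], the set $\mathcal A$ is UGAS under the conditions

- **(C.1)** $A<1/2$,
- **(C.2)** $\rho>\sqrt{2\kappa}\,\lambda_{\max}/\lambda^+_{\min}$,
- **(C.3)** $T_r<r_i<T_r+\Delta T/n$ for all $i$.

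We keep (C.3) throughout. By [1, Lem. 5.1], solutions are then complete and uniformly non-Zeno, and the timers stay in $\mathcal A_\tau$ after hybrid time $n+2\Delta T$.

### B. The Restart Map

Once the timers agree, each round of jumps sets $\mathbf x=\mathbf y\in\ker(\mathbf L)^\perp$. On this subspace put $x:=\mathbf x-\mathbf x^*$, $y:=\mathbf y-\mathbf x^*$ and $M:=\mathbf L/\lambda_{\max}$. Then

$$f(x):=\frac{\bar\mu}{\lambda_{\max}^2}\big(\phi(\mathbf x)-\phi(\mathbf x^*)\big)=\Psi(Mx),$$

where $\Psi\in\mathcal F(1/\kappa,1)$ has minimum $0$ at $0$, and the eigenvalues of $M$ lie in $(0,1]$.

From now on, dots refer to the normalized time $t:=4A\tau/T_r$. It runs from $t_0=a:=4A$ to $t_1=a\rho$. One period of the algorithm is

$$\ddot x+\frac5t\dot x+\nabla f(x)=0,\qquad x(t_0)=x_0,\quad\dot x(t_0)=0,\qquad y=x+\frac t4\dot x. \tag{3}$$

The next period starts from $P(x_0):=y(t_1)$.

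**Lemma 3.1.** If $|P(x_0)|\le\vartheta|x_0|$ for some $\vartheta<1$ and all $x_0$, then $\mathcal A$ is UGAS.

*Proof:* The first synchronized round of jumps ends within a uniformly bounded hybrid time. The flows are globally Lipschitz in $(\mathbf x,\mathbf y)$, so solutions from a compact set are uniformly bounded until then. Afterwards the error at the restarts decays geometrically, and within a period it grows by at most a fixed factor. Thus $\mathcal A$ is uniformly attractive from compact sets. It is also forward invariant, and the system is well-posed [1]. The claim follows from [14, Prop. 7.5 and Thm. 7.12]. ■

### C. Main Results

Our first result removes (C.2) and relaxes (C.1).

**Theorem 3.2.** Suppose that (C.3) holds and $A^2<15/16$. Then $\mathcal A$ is UGAS for every $\rho>1$, every connected graph, and all costs in $\mathcal F(\bar\mu,\bar L)$.

Example 4.2 shows that no $A\ge2$ has this property. A long period does allow a larger gain, and the main theorem says how much larger.

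**Theorem 3.3.** Let $\varepsilon\in(0,1)$, let $\kappa$ be sufficiently large in terms of $\varepsilon$, and put

$$b_\pm:=(1\pm\varepsilon)\frac{\pi^2}{\log^2\kappa}.$$

There are $c_0,C_0>0$, depending only on $\kappa$ and $\varepsilon$, such that the following properties hold under (C.3).

- **(P.1)** If $A\le c_0\rho^{b_-}$, then $\mathcal A$ is UGAS for every connected graph, every dimension $p$, and all costs in $\mathcal F(\bar\mu,\bar L)$.
- **(P.2)** Let $\rho\ge C_0$ and $A\ge C_0\rho^{b_+}$. On every ring with $n\ge8\sqrt{A\rho}$ nodes there are a finite dimension $p$, costs in $\mathcal F(\bar\mu,\bar L)$, and a solution with synchronized timers whose dual and primal errors at the restarts grow geometrically.

Let $A^*(\rho,\kappa)$ be the infimum of the gains for which UGAS fails on some network. By the theorem, the lower and upper limits of $\log A^*/\log\rho$ as $\rho\to\infty$ both equal $(\pi^2+o(1))/\log^2\kappa$ as $\kappa\to\infty$. The result concerns this exponent only: we do not optimize $c_0$ and $C_0$, and they are far apart.

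**Remark 3.1.** The costs in (P.2) have Lipschitz gradients, but we do not claim higher smoothness. Their dimension grows with $A$ and $\rho$. The rings in (P.2) violate (C.2), so the theorem describes tuning rules that do not use the spectral gap.

## IV. Two Reference Cases

The small exponent in Theorem 3.3 needs both non-quadratic costs and networks of unbounded size.

**Proposition 4.1.** Under (C.3), the set $\mathcal A$ is UGAS in each of the following cases.

1. $A\le c\rho^{2/3}$, where $c$ depends only on $\mathcal G$ and $\kappa$.
2. The costs are quadratic and $A\le c\rho^{3/2}$, where $c$ is absolute.

*Proof:* By Theorem 3.2 we may assume $a\ge1$. The energy $E:=f(x)+\frac12|\dot x|^2$ is nonincreasing along (3), and $E(t_0)\le|x_0|^2/2$. For $k\in\{1,2\}$ put $\nu=5k/(k+2)$, $c_1=5-\nu$ and $c_2=c_1(6-2\nu)$. As in [9], the function $H:=E+c_1\langle x,\dot x\rangle/t+c_2|x|^2/(2t^2)$ satisfies

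$$t\dot H+2\nu H=-c_1\big(\langle\nabla f,x\rangle-kf\big)+(\nu-1)c_2|x|^2/t^2. \tag{4}$$

We have $\langle\nabla f,x\rangle\ge kf$ for $k=1$, and also for $k=2$ if $f$ is quadratic.

Let $\mu$ be a strong convexity constant of $f$. For $t\ge10/\sqrt\mu$ we have $|H-E|\le E/2$ and $|x|^2\le4H/\mu$. Grönwall's inequality, started at $\max\{a,10/\sqrt\mu\}$, and the monotonicity of $E$ give $E(t_1)\le C_\mu\rho^{-2\nu}|x_0|^2$. Hence $|P(x_0)|\le C_\mu a\rho^{1-\nu}|x_0|$. Taking $k=1$ proves the first case.

In the second case, diagonalize $f$ and rescale time in each coordinate. This gives $\mu=1$, the same $\rho$, and an initial time $a'\le a$. Use $k=2$ if $a'\ge1$, and the contraction proved in Section V-A otherwise. ■

**Example 4.2.** Let $A\ge2$ and $f_i(z)=\bar\mu|z|^2/2$, on any graph. Along a top eigenvector of $M$ we have $f=x^2/2$, and $w=t^{5/2}x$ solves $\ddot w+(1-15/(4t^2))w=0$. Since $a\ge8$, Sturm comparison gives a zero of $x$ in $(a,a+4)$. Choose $\rho$ so that $t_1$ is this zero. By (4) with $k=2$, the function $t^5H$ is nondecreasing. Therefore $|P(x_0)|\ge A\rho^{-3/2}|x_0|\ge2(2/3)^{3/2}|x_0|$. This factor exceeds one and $P$ is linear, so the algorithm diverges.

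## V. Analysis

We use two standard inequalities for $\Psi\in\mathcal F(1/\kappa,1)$ with minimum $0$ at $0$:

$$\langle\nabla\Psi(u),u\rangle-\Psi(u)\ge\max\Big\{\frac{|u|^2}{2\kappa},\frac{|\nabla\Psi(u)|^2}2\Big\},\qquad\Psi(u)\ge\frac{|\nabla\Psi(u)|^2}2. \tag{5}$$

Primes denote derivatives in the logarithmic time $s:=\log t\in[s_0,s_1]$, and $\ell:=\frac12\log\kappa$.

### A. Proof of Theorem 3.2

Let $g=\nabla f(x)$, so that $\dot y=-tg/4$. Consider $U:=8|y|^2+(t^2-a^2)f+\frac{a^2}2|\dot x|^2$. Then

$$\dot U=2tf-4t\langle g,x\rangle-2a^2\langle g,\dot x\rangle-\frac{5a^2}t|\dot x|^2\le t\Big(2f-4\langle g,x\rangle+\frac{a^2}5|g|^2\Big).$$

By (5) and $|g|\le|\nabla\Psi(Mx)|$, we get $\dot U\le-(3-a^2/5)\,t|g|^2$. By assumption $a^2<15$.

Monotonicity of the energy gives $|\dot x|\le|x_0|$. Hence $|g|\ge\mu|x_0|/2$ while $t\le a+1/2$, where $\mu$ is a strong convexity constant of $f$. Since $U(t_0)=8|x_0|^2$ and $U(t_1)\ge8|P(x_0)|^2$, Lemma 3.1 applies. ■

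### B. Proof of (P.1)

Put $b:=b_-=(1-\varepsilon)\pi^2/(4\ell^2)$. We may assume $b\le1/8$, and $a\ge1$ by Theorem 3.2. In this subsection $c,C$ are absolute constants, and $o(1)$ refers to $\kappa\to\infty$, uniformly in all other data. The proof has four steps.

**Step 1: A Dissipation Inequality.** Let $v:=x'$, $G:=t^2\nabla f(x)$ and $\Phi:=t^2f(x)$. By (3),

$$v'=-4v-G,\qquad y=x+v/4,\qquad y'=-G/4,\qquad\Phi'=2\Phi+\langle G,v\rangle.$$

For $W:=\Phi+4(1+b)|y|^2+\frac{1-b}4|v|^2$ the terms in $\langle G,v\rangle$ cancel, and (5) gives

$$\begin{aligned}W'&=2\Phi-2(1+b)\langle G,x\rangle-2(1-b)|v|^2\\&\le-2b\Phi-2(1-b)\Big(|v|^2+\frac{|(tM)^{-1}G|^2}4+\frac{|tMx|^2}{4\kappa}\Big).\end{aligned} \tag{6}$$

**Step 2: Separation of the Modes.** Let $\delta:=\delta_0/\kappa$, where $\delta_0$ is a small absolute constant. Define a weight by

$$h(s_1)=1,\qquad h'=\min\{2bh,\delta\}.$$

Then $h_0:=h(s_0)\le e^{2b/\delta}\rho^{-2b}$. We choose $c_0$ so that the hypothesis of (P.1) implies $a^2h_0\le\delta$.

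Use an orthonormal eigenbasis of $M$. For a mode with eigenvalue $\omega$, we keep the letters $x,y,v,G$ for its scalar coordinates, and put

$$\sigma:=\omega t,\qquad D:=\int_{s_0}^{s_1}h\Big(v^2+\frac{G^2}{4\sigma^2}+\frac{\sigma^2x^2}{4\kappa}\Big)ds.$$

We integrate $(hW)'$. By (6), the term $h'\Phi$ is absorbed, and so is the term in $h'|v|^2$. We also use $\Phi(s_0)\le a^2|Mx_0|^2/2$ and $h_0+\int h'=1$. After division by $4(1+b)$ we obtain

$$|P(x_0)|^2-|x_0|^2\le\sum_{\text{modes}}\mathcal E,\qquad\mathcal E:=\delta\omega^2x_0^2+\int_{s_0}^{s_1}h'(y^2-x_0^2)\,ds-\Big(\frac12-2b\Big)D. \tag{7}$$

The nonlinear function $\Psi$ no longer appears.

In each mode, both $|v(s)|$ and $4|y(s)-x_0|$ are at most $\int_{s_0}^s|G|$. The Cauchy–Schwarz inequality and $h'\le h/4$ therefore give

$$|x(s)-x_0|+|y(s)-x_0|\le C\sigma(s)\sqrt{D/h(s)}. \tag{8}$$

Let $s_\omega$ be the point of $[s_0,s_1]$ nearest to $\log(1/\omega)$, and let $\bar\sigma:=\min\{1,\omega t_1\}$. We show that $\mathcal E\le-c\bar\sigma^2x_0^2/\kappa$ in every mode. By (7) and Lemma 3.1, this proves (P.1).

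**Step 3: Slow Modes.** Suppose that $h(s_\omega)\ge1/8$. Since $h_0\le\delta$, we have $s_\omega\ge s_0+1$ and $\sigma(s_\omega)=\bar\sigma$.

On $[s_\omega-1,s_\omega]$, inequality (8) gives $x_0^2\le2x^2+CD$. Multiplying by $\bar\sigma^2$ and integrating yields

$$\bar\sigma^2x_0^2\le C\kappa D.$$

For $s\le s_\omega$, the right side of (8) is at most $C\bar\sigma e^{-(s_\omega-s)/2}\sqrt D$. Thus $\int_{s_0}^{s_\omega}|y^2-x_0^2|\le C\kappa D$. For $s>s_\omega$ we have $\sigma\ge1$ and $h\ge1/8$, so $\int_{s_\omega}^{s_1}y^2\le C\kappa D$.

Since $h'\le\delta$ and $\omega\le\bar\sigma$, a sufficiently small $\delta_0$ gives

$$\mathcal E\le(C\delta_0-1/4)D\le-D/8\le-c\bar\sigma^2x_0^2/\kappa.$$

**Step 4: Fast Modes.** Suppose that $h(s_\omega)<1/8$. Then $s_1-s_\omega\ge7/(8\delta)\ge\ell+1$ and $\sigma(s_\omega)\ge1$. Let $\Omega:=[s_\omega,s_\omega+\ell]$ and $\psi:=\sqrt h\,x$. Note that $|\psi'|\le\sqrt h|v|+b|\psi|$.

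To the right of $\Omega$ we have $\sigma^2\ge\kappa$. The integral of $\psi^2+\psi'^2+hy^2$ there is thus at most $CD$. In particular $|\psi(s_\omega+\ell)|\le C\sqrt D$. At the left end, either $s_\omega=s_0$ or $\sigma(s_\omega)=1$, so (8) gives $|\psi(s_\omega)|\le|x_0|+C\sqrt D$.

Subtract from $\psi$ the affine function with the same end values. This does not increase the $L^2(\Omega)$ norm of the derivative. Wirtinger's inequality then gives, in that norm,

$$\|\psi\|\le\frac\ell\pi\big(\sqrt D+b\|\psi\|\big)+\sqrt\ell\,\big(|x_0|+C\sqrt D\big).$$

Now $b\ell=o(1)$, $2b\ell^2/\pi^2=(1-\varepsilon)/2$, and $\|\sqrt h\,y\|\le\|\psi\|+\sqrt D/4$. Therefore

$$\int_\Omega h'y^2\le2b\|\sqrt h\,y\|^2\le\Big(\frac{1-\varepsilon}2+o(1)\Big)D+o(1)\,x_0^2.$$

To the right of $\Omega$, the integral of $h'y^2$ is at most $CbD$. To the left, by (8), it is at most $2h(s_\omega)x_0^2+CbD$. Substituting in (7), we get for large $\kappa$

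$$\mathcal E\le-\big(\tfrac34-o(1)\big)x_0^2-\big(\tfrac\varepsilon2-o(1)\big)D\le-x_0^2/2.\qquad■$$

### C. Proof of (P.2)

Put $b:=b_+$. We prescribe a divergent orbit and obtain the cost from Lemma 2.1. To a smooth curve $x(t)$ we attach the jets $J=(u,z,V)$ given by

$$u=Mx,\qquad z=M^{-1}g,\qquad g:=-\ddot x-5\dot x/t,\qquad\dot V=\langle z,\dot u\rangle=\langle g,\dot x\rangle.$$

If $\Psi$ interpolates these jets, then the curve solves the ODE in (3). For two times we write $J,\tilde J$ for the jets and $\Delta:=\min\{1,|s-\tilde s|\}$. The proof has six steps.

**Step 1: Realization on a Ring.**

**Lemma 5.1.** Let $\Psi\in\mathcal F(1/\kappa,1)$ on $\mathbb R^d$ have minimum $0$ at $0$. Let $M$ be diagonal, with entries among the positive eigenvalues of $\mathcal L/\lambda_{\max}$ for the ring. Then there are costs in $\mathcal F(\bar\mu,\bar L)$ on $\mathbb R^{2d}$ for which synchronized HARDD, on an invariant subspace, is system (3) with $f(x)=\Psi(Mx)$.

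*Proof:* Identify $\mathbb R^{2d}$ with $\mathbb C^d$. There is a diagonal matrix $\Theta$ of $n$th roots of unity with $2I_d-\Theta-\Theta^{-1}=\lambda_{\max}M$. Define

$$\hat\Psi(u):=\Psi(\operatorname{Re}u)+\tfrac12|\operatorname{Im}u|^2,\qquad f_i^*(u):=\frac{\lambda_{\max}^2}{\bar\mu}\hat\Psi\big(\Theta^{-i}u/\lambda_{\max}\big).$$

Then $f_i\in\mathcal F(\bar\mu,\bar L)$, and the primal and dual solutions are zero. If $x_i=\Theta^ix$ with $x$ real, then

$$z_i=\frac{\lambda_{\max}}{\bar\mu}\Theta^i\nabla\Psi(Mx),\qquad(\mathbf{Lz})_i=\frac{\lambda_{\max}^2}{\bar\mu}\Theta^iM\nabla\Psi(Mx).$$

This proves the claim. It also shows that $|z_i|$ is at least a fixed multiple of $|x|$. ■

The positive eigenvalues of the ring are $4\sin^2(\pi k/n)$ for $1\le k\le n/2$. Consecutive ones have ratio at most $4$, and $\lambda^+_{\min}/\lambda_{\max}\le16/n^2\le1/t_1$. For each integer $0\le j\le s_1$ we can therefore choose a normalized eigenvalue $\omega_j\in[e^{-j}/4,e^{-j}]$.

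**Step 2: The Cascade.** Let $\beta:=4b\ell^2=(1+\varepsilon)\pi^2$. Fix a smooth function $X\ge0$ that is symmetric about $1/2$, has support $[\theta,1-\theta]$ for some $\theta>0$, and satisfies

$$X'<0\ \text{ on }(1/2,1-\theta),\qquad\int X^2=1,\qquad\eta:=\int X'^2<\beta.$$

To obtain it, slightly compress the arch $\sin\pi w$, convolve with a narrow even unimodal bump, and normalize. Define

$$x_j(s):=\ell^{-1/2}\alpha(s)X\Big(\frac{s-j}\ell\Big),\qquad\alpha(s):=e^{-b(s-s_0)},\qquad R(s):=e^{-s}\alpha(s).$$

We assume $a\ge\sqrt\kappa$, so that only indices $0\le j\le s_1$ occur on $[s_0,s_1]$. We take $M=\operatorname{diag}(\omega_j)$. We fix the primitive by $V(s):=-\int_s^\infty\langle g,x'\rangle$, using all $j\in\mathbb Z$ in this integral.

**Lemma 5.2.** If $\kappa$ is large in terms of $\varepsilon$, there is $c=c(\varepsilon)>0$ such that

$$I(J,0),\ I(0,J)\ge c\ell^{-2}R(s)^2,\qquad I(\tilde J,J)\ge c\ell^{-2}R(\min\{s,\tilde s\})^2\Delta^2.$$

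*Proof:* Here constants depend only on $X$ and $\varepsilon$, and $o(1)$ refers to $\ell\to\infty$. Every nonzero coordinate satisfies $e^{\theta\ell}/4\le\omega_jt\le\sqrt\kappa\,e^{-\theta\ell}$. Hence

$$\kappa^{-1/2}(|u|+|u'|)+|z|+|z'|\le Ce^{-\theta\ell}R.$$

Since $Q(u,z)\le C(|u|^2/\kappa+|z|^2)$, the term $Q$ is negligible in all the claimed bounds. It suffices to prove them without it.

Let $\Gamma(w):=\int X(r)X(r+w)\,dr$. Then $\Gamma(0)=1$, $\Gamma'(0)=0$ and $\Gamma''(0)=-\eta$, and $\Gamma$ vanishes on $[1-2\theta,\infty)$. With $X_0:=X(\frac12+\cdot)$,

$$\Gamma'(w)=\int_0^\infty X_0'(r)\big(X_0(r-w)-X_0(r+w)\big)dr<0\qquad\text{for }0<w<1-2\theta.$$

Riemann sums with step $1/\ell$ of smooth compactly supported functions are accurate to every order in $1/\ell$. Since $g=-e^{-2s}(4x'+x'')$, we obtain, uniformly in $w=(\tilde s-s)/\ell$,

$$V(s)=(2\eta+o(1))\ell^{-2}R(s)^2,$$

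$$\langle g(s),x(\tilde s)\rangle=\frac{e^{-2s}\alpha(s)\alpha(\tilde s)}{\ell^2}\big[4\ell\,\Gamma'(w)+\beta\Gamma(w)-\Gamma''(w)+o(1)\big]. \tag{9}$$

Taking $w=0$ gives $\langle g,x\rangle-V=(\beta-\eta+o(1))\ell^{-2}R^2$. This proves the first two bounds.

It remains to bound

$$B:=V(\tilde s)+\big(\langle g(s),x(s)\rangle-V(s)\big)-\langle g(s),x(\tilde s)\rangle.$$

Fix $w_1>0$ with $-\Gamma''\ge\eta/2$ on $[-w_1,w_1]$. There are three cases.

- Let $w\ge w_1$. The bracket in (9) is at most $o(1)$. Indeed, $\beta\Gamma-\Gamma''$ is small near and beyond $1-2\theta$, and elsewhere $\ell\Gamma'\to-\infty$ uniformly. Thus $B\ge c\ell^{-2}R(s)^2$.
- Let $w\le-w_1$. Then $|\langle g(s),x(\tilde s)\rangle|\le Ce^{-2w_1\ell}R(\tilde s)^2$, so $B\ge V(\tilde s)/2$.
- Let $|w|\le w_1$. We have $g'=e^{-2s}(8x'-2x''-x''')$. For $q,r$ between $s$ and $\tilde s$ it follows that
$$\langle g'(q),x'(r)\rangle=8\ell^{-2}R(q)^2\big(-\Gamma''((r-q)/\ell)+o(1)\big)\ge c\ell^{-2}R(q)^2.$$
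The bound follows from $B=\int_s^{\tilde s}\int_s^r\langle g'(q),x'(r)\rangle\,dq\,dr$. ■

From now on $\kappa\ge8$ is fixed, with $b\le1/8$. Constants may depend on $\kappa$ and $\varepsilon$. They do not depend on $a$, $\rho$, or the parameter $K$ introduced in Step 4.

**Step 3: Linear Curves.** Call a curve *linear* if $z=\Xi^2u$ for a diagonal matrix $\Xi$ with entries in $[1/2,3/4]$. For such a curve we take $V=\frac12|\Xi u|^2$. Any two of its jets, including the zero jet, satisfy

$$I(J,\tilde J)=\frac{\langle(\Xi^2-\kappa^{-1})(u-\tilde u),(1-\Xi^2)(u-\tilde u)\rangle}{2(1-1/\kappa)}\ge c|u-\tilde u|^2. \tag{10}$$

Let $M$ be the identity on $\mathbb R^N$, with $N\ge at_1$. Let the entries $\xi$ of $\Xi$ be equally spaced across $[1/2,3/4]$, and put $\mathbf e:=N^{-1/2}\mathbf 1_N$. We use two linear curves in this space.

- The *launch* has $x(t_0)=\mathbf e$ and $\dot x(t_0)=0$. Its anchor is $t_0$, and its envelope is $r(t)=(t_0/t)^{5/2}$.
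- The *landing* has $x(t_1)=0$ and $y(t_1)=\mathbf e$. Its anchor is $t_1$, and its envelope is $r(t)=t_1^{-1}(t_1/t)^{5/2}$.

**Lemma 5.3.** For large $a$, both curves satisfy $|x|+|\dot x|+|\ddot x|\le Cr$, and the launch satisfies $|x|\ge cr$. If $t$ and $\tilde t$ are both at distance at least $a$ from the anchor, then

$$|x(t)-x(\tilde t)|\ge c\max\{r(t),r(\tilde t)\}\min\{1,|t-\tilde t|\}. \tag{11}$$

*Proof:* Each coordinate of $t^{5/2}x$ solves $\ddot w+(\xi^2-15/(4t^2))w=0$. By variation of constants, the coordinates of $\sqrt N\,x/r$ are

$$\cos\xi(t-t_0)+O(1/a)\qquad\text{and}\qquad4\xi^{-1}\sin\xi(t-t_1)+O(1/a),$$

respectively, and these formulas may be differentiated once. Averages over $\xi$ may be replaced by integrals, with error $O(1/a)$. The upper bounds follow. So does the lower bound for the launch, because $\inf_q\int_{1/2}^{3/4}\cos^2(\xi q)\,d\xi>0$.

Away from the anchor, the product-to-sum formulas give $|\dot x|\ge cr$ and

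$$\langle x(t),x(\tilde t)\rangle=r(t)r(\tilde t)\big(\Gamma_1(t-\tilde t)+O(1/a)\big),$$

where $\Gamma_1$ is the cosine transform of a smooth positive density on $[1/2,3/4]$. Taylor's formula proves (11) when $|t-\tilde t|$ is below a small constant. Above that constant, $\Gamma_1(0)-|\Gamma_1(t-\tilde t)|\ge c$, and (11) follows by expanding the square. ■

**Step 4: Assembly of One Period.** Let $K$ be a large constant, and assume

$$\rho\ge e^{8K},\qquad a\ge e^{8K}\rho^b.$$

These are the hypotheses of (P.2), with $C_0=e^{8K}$. Define

$$R_1(s):=R(s)e^{-(3/2-b)(s-s_0-4K)},\qquad r_0:=R_1(s_0),\qquad\Lambda:=e^{-K}\rho^{-b}/r_0.$$

Then $R_1=r_0(t_0/t)^{5/2}$, $r_0\le e^{6K}/a$, and $\Lambda\ge e^K$.

Let $\bar y$ be the value of $y(t_1)$ for the cascade. We need a third linear curve, the *remainder*, which represents what is left of the previous period's cascade. It has the matrix $M$ of the cascade, satisfies $z=u/4$, and starts at rest from $\bar y/\Lambda$. Its coordinates have $1/4\le\omega_jt_1\le\sqrt\kappa$, and the energy of each coordinate is nonincreasing. Hence $|u|+|u'|+|u''|\le CR(s_1)/\Lambda$.

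Take $m\ge3$ orthogonal copies, indexed modulo $m$, of the direct sum of $\mathbb R^N$ and the cascade space. Let $\Sigma$ be the cyclic shift of the copies, which commutes with $M$. We define $x(t)$ as the sum of the four curves below, each multiplied by a cutoff $\chi(s)$. The cutoff is a fixed smooth step between $0$ and $1$ across the indicated unit zone.

| Curve | Copy | Envelope | Cutoff |
|---|---|---|---|
| cascade | $0$ | $R$ | switched on in $Z_1=s_0+[2K,2K+1]$ |
| $r_0\times$ launch | $0$ | $R_1$ | switched off in $Z_2=s_0+[6K,6K+1]$ |
| $\Lambda r_0\times$ landing | $1$ | $e^{-K}R(s_1)(t_1/t)^{5/2}$ | switched on in $Z_3=[s_1-2,s_1-1]$ |
| remainder | $-1$ | $R(s_1)/\Lambda$ | switched off in $Z_3$ |

At $t_0$ the sum consists of $r_0\mathbf e$ in copy $0$ and $\bar y/\Lambda$ in copy $-1$. Its value of $y$ at $t_1$ consists of $\Lambda r_0\mathbf e$ in copy $1$ and $\bar y$ in copy $0$. Thus

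$$\dot x(t_0)=0,\qquad y(t_1)=\Lambda\Sigma\,x(t_0). \tag{12}$$

Let $S:=\max\{R,R_1\}$, so that $e^sS(s)$ is nonincreasing. For each curve, let $r_Z$ be the maximum of its envelope on its zone $Z$. Every curve is switched where it is small:

$$r_Z\le Ce^{-K}S(s)\qquad\text{for all }s\le\max Z. \tag{13}$$

We choose the primitive $V$ of each cut curve so that, to the right of $Z$, its jet is the original jet or zero.

**Lemma 5.4.** On its zone, each cut curve satisfies $|u|+|z|\le Cr_Z$ and $|V|\le Cr_Z^2$. To the left of the zone, its jet is the original jet or zero, up to a constant $O(r_Z^2)$ in $V$. For any two times,

$$I(J,\tilde J)\ge-Cr_Z^2\Delta^2. \tag{14}$$

*Proof:* For the cut cascade and the cut remainder, $u,u',z,z'$ are $O(r_Z)$ throughout the period, and $V=O(r_Z^2)$. This gives the first claims. It also gives (14), by Taylor's formula if $|s-\tilde s|\le1$ and directly otherwise.

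Now let $x$ be the scaled launch or landing, let $u=\chi x$, and let $t_Z$ be a time in the zone. Then

$$z=\Xi^2u+e,\qquad e:=-2\dot\chi\dot x-(\ddot\chi+5\dot\chi/t)x.$$

The error $e$ is supported in the zone, and $|e|+|\dot e|\le Cr_Z/t_Z$. The function $V-\frac12|\Xi u|^2$ has derivative $\langle e,\dot u\rangle$, so it is $O(r_Z^2)$. This gives the first claims. By (10),

$$I(J,\tilde J)\ge c|u-\tilde u|^2-C|e-\tilde e|^2-\Big|\int_{\tilde t}^t\langle e-\tilde e,\dot u\rangle\,dt\Big|.$$

Here $|e-\tilde e|\le Cr_Z\Delta$. To prove (14), it suffices to bound the last term by $Cr_Z\Delta|u-\tilde u|+Cr_Z^2\Delta^2$.

This bound is immediate if $|s-\tilde s|\ge1/2$, or if the interval between the two times misses $Z$. In the remaining case put $d:=\min\{1,|t-\tilde t|\}$. Between the two times,

$$|e-\tilde e|\le Cr_Zd/t_Z,\qquad|\dot u|\le Cr_Z\big(\chi(\tilde s)+\Delta+1/t_Z\big).$$

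Since $d\le|t-\tilde t|\le Ct_Z\Delta$, the last term is at most $Cr_Z^2(\chi(\tilde s)\,d\,\Delta+\Delta^2)$. Both times are at distance at least $a$ from the anchor. Hence (11) gives $r_Z\chi(\tilde s)\,d\le C|u-\tilde u|+Cr_Z\Delta$, and the bound follows. ■

**Step 5: Interpolation within One Period.** Let $J$ now be the jet of the assembled curve. It satisfies $|u|+|z|\le CS$.

At each time, the curve whose envelope equals $S$ has cutoff equal to one. By Lemma 5.2, or by (10) and Lemma 5.3, its original jet contributes at least $cS^2$ to both $I(J,0)$ and $I(0,J)$. The other original jets contribute nonnegative amounts. By Lemma 5.4 and (13), the cutoffs cost at most $Ce^{-2K}S^2$. For large $K$, therefore,

$$I(J,0),\ I(0,J)\ge cS(s)^2. \tag{15}$$

If $|s-\tilde s|\ge K$, the two values of $S$ differ by a factor of at least $e^K$. Then (2) and (15) give $I(J,\tilde J)\ge0$.

If $|s-\tilde s|<K$, the interval between the two times meets at most one zone. Every curve whose zone is not met contributes a nonnegative amount, since constants in $V$ cancel. Suppose that a zone $Z$ is met, and let $S_Z:=\min_ZS$. By (13) and (14), the curves switched there contribute at least $-Ce^{-2K}S_Z^2\Delta^2$. The curve that dominates on $Z$ contributes at least $cS_Z^2\Delta^2$. For $Z_1$ this is the launch, and we use (10) and (11). For $Z_2$ and $Z_3$ it is the cascade, and we use Lemma 5.2. For large $K$ we again get $I(J,\tilde J)\ge0$.

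**Step 6: Interpolation across Periods.** To period $k\ge0$ assign the curve $\Lambda^k\Sigma^kx(t)$, with jets $(\Lambda^k\Sigma^ku,\Lambda^k\Sigma^kz,\Lambda^{2k}V)$. Step 5 applies to each period, with $\Lambda^kS$ in place of $S$. Consider two jets from periods $k\ne\tilde k$.

Suppose that $k\not\equiv\tilde k$ modulo $m$. The launch and cascade components of the two jets are then orthogonal. The landing and remainder components are $O(e^{-K})$ relative to $\Lambda^kS(s)$ and $\Lambda^{\tilde k}S(\tilde s)$, respectively. The inner products in (2) are therefore at most $Ce^{-K}\Lambda^{k+\tilde k}S(s)S(\tilde s)$, and (15) gives $I\ge0$ for large $K$.

Suppose that $k\equiv\tilde k$ modulo $m$. We choose $m$ so large that $\Lambda^mS(s_1)/S(s_0)\ge e^K$. Then $\Lambda^kS(s)$ and $\Lambda^{\tilde k}S(\tilde s)$ differ by a factor of at least $e^K$, and (2) and (15) again give $I\ge0$.

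By Lemma 2.1, a single $\Psi\in\mathcal F(1/\kappa,1)$ on a finite-dimensional space interpolates all these jets and the zero jet. By uniqueness of solutions and (12),

$$P^k(x(t_0))=\Lambda^k\Sigma^kx(t_0)\qquad\text{for all }k\ge0,$$

with $\Lambda>1$ and $x(t_0)\ne0$. Lemma 5.1 transfers this orbit to the ring, where the primal error grows as well. ■

## VI. Conclusions

For smooth strongly convex costs, HARDD needs no condition on the spectral gap when $A^2<15/16$. Longer periods allow larger gains, but over all graphs and dimensions the gain can grow only as a power of the timer ratio, with an exponent asymptotic to $\pi^2/\log^2\kappa$. The constant $\pi^2$ comes from the lowest Dirichlet eigenvalue of the window of Laplacian scales, of logarithmic width $\frac12\log\kappa$, through which the error travels. We have not determined the exact exponent for a given finite $\kappa$, for costs of bounded dimension, or for networks that satisfy (C.2).
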